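# A Short Proof of Existence and Approximation of Optimal Coefficients for a Parabolic Equation with Interior Degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the existence and approximation theorems of Marinoschi, Mininni and Romanelli for an optimal Lipschitz diffusion coefficient that vanishes at one interior point of a bounded $C^1$ domain in $\mathbb R^N$, $N\ge2$. One localized energy identity shows that the state depends continuously on the coefficient. It follows that an optimal control exists whenever the admissible set is nonempty. If the boundary values converge, the optimal controls of the nondegenerate problems converge to an optimal control along a subsequence. No rate of degeneracy is assumed, and the states converge strongly. We also recover the optimality conditions, and the eikonal representation on open sets where the switching function has a strict sign and the corresponding obstacle is inactive. Two regularity clauses and one multiplier bound in the original statements are false as printed. We prove corrected forms and give counterexamples.

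**Keywords** Optimal control in coefficients, Degenerate diffusion equations, Interior degeneracy, Continuous dependence, Optimality conditions, Eikonal equation

**MSC 2010:** 49J20, 49K20, 35K65, 35B30

## 1 Introduction

The design of a conducting material and the identification of a medium from averaged observations both lead to problems whose control is a diffusion coefficient. When this coefficient vanishes somewhere, its energy space may differ from those of the nondegenerate coefficients that approximate it, and passing to the limit requires care. Strong degeneracy at an interior point was studied by Marinoschi, Mininni and Romanelli [1] in dimension $N\ge2$, following the one-dimensional work [2].

The main results of [1] are the existence of an optimal control (Theorem 4.1 there) and the convergence of the approximating problems (Theorem 5.1 there). Their proof uses a density lemma in a weighted Sobolev space. It then extracts and identifies weak limits of the states, their weighted gradients, their time derivatives and their values at fixed times.

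We replace all these steps by subtracting the equations of two states and testing with their difference, cut off near the degenerate point. For the two main theorems, the only results quoted on evolution equations are the textbook ones for a fixed symmetric form.

The ingredients are classical. Cut-offs occur in the density lemma of [1], and the negligibility of sets of zero capacity is a standard principle for degenerate operators (see [3]). Approximation of a coefficient $a$ by $a+\varepsilon$ can be treated by monotone convergence of forms (see [4]), and general sequences by Mosco convergence (see [5]). Both routes need an abstract convergence theorem, together with a density result to identify the limit in the present space. A particular approximation of the weights $|x|^\beta$, $0<\beta<2$, is studied in [6].

Our eikonal argument rests on the known maximality of solutions under a gradient constraint (see [7], [8]). The construction of multipliers, on which no other result depends, adapts the theory of transport densities (see [9], [10], [11], and [12] for boundary costs).

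## 2 Statement of the problem

Let $\Omega\subset\mathbb R^N$, $N\geq2$, be bounded and open, with connected $C^1$ boundary $\Gamma$. Fix $x_0\in\Omega$ and $T>0$, and put $Q=(0,T)\times\Omega$. Given $y_0\in L^2(\Omega)$ and $f\in L^2(Q)$, the state $y^u$ solves

$$y_t-\nabla\cdot(u\nabla y)=f\ \text{ in }Q,\qquad y(0)=y_0,\qquad y=0\ \text{ on }(0,T)\times\Gamma. \tag{1}$$

For nonnegative constants $\lambda_1,\lambda_2,M_T,M_Q$, the cost is

$$J(u)=\frac{\lambda_1}2I_T^2+\frac{\lambda_2}2I_Q^2,\qquad I_T=\int_\Omega y^u(T)\,dx-M_T,\quad I_Q=\int_Qy^u\,dxdt-M_Q.$$

We assume that $u_m,u_M\in W^{1,\infty}(\Omega)$ vanish at $x_0$ and that, for some constants $\alpha\ge2$ and $\rho>0$,

$$0<u_m<u_M\le\alpha u_m\ \text{ on }\overline\Omega\setminus\{x_0\},\qquad |\nabla u_m|,\ |\nabla u_M|\le\rho\ \text{ a.e.} \tag{2}$$

These conditions follow from hypotheses (37) of [1], which also prescribe a rate of vanishing.

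For $\varepsilon\ge0$ let $\underline u_\varepsilon=u_m+\varepsilon$ and $\overline u_\varepsilon=u_M+2\varepsilon$. Given boundary values $u_\Gamma^\varepsilon$, set

$$U_\varepsilon=\{u\in W^{1,\infty}(\Omega);\ \underline u_\varepsilon\le u\le\overline u_\varepsilon,\ \ u|_\Gamma=u^\varepsilon_\Gamma,\ \ |\nabla u|\le\rho\text{ a.e.}\}$$

and consider the problem

$$\text{Minimize }J(u)\text{ over }u\in U_\varepsilon. \tag{$P_\varepsilon$}$$

The degenerate problem $(P)$ is the case $\varepsilon=0$, for which we write $U$ and $u_\Gamma$.

Let $d(x,x')$ be the length of a shortest path from $x$ to $x'$ in $\overline\Omega$. As $\Omega$ is a bounded connected $C^1$ domain, $d(x,x')\le C|x-x'|$, and the gradient constraint means that $u$ is $\rho$-Lipschitz for $d$. It is therefore preserved by maxima, minima and uniform limits.

Three clauses of [1] need correction, as the counterexamples in Section 6 show. We use the numbering of the authors' manuscript.

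* Theorem 4.1 of [1] asserts, through (15), that $u\nabla y\in L^2(0,T;H^1(\Omega)^N)$ for $y_0\in H^1_u(\Omega)$. What holds is $\nabla\cdot(u\nabla y)\in L^2(Q)$, which is the quantity estimated in [1, (16)].
* Theorem 5.1 of [1] asserts, through (63), weak convergence of the time derivatives in $L^2(0,T;(H^1_{u^*}(\Omega))')$ for every $y_0\in L^2(\Omega)$. We prove this for $y_0\in H_0^1(\Omega)$. For every $y_0\in L^2(\Omega)$ we prove strong convergence in $L^2(0,T;H^{-1}(\Omega))$, where the argument of [1] gives weak convergence.
* In Proposition 5.1 of [1], $\nu\ge1$ must read $\nu\ge0$, as in [2].

Section 3 contains the continuity theorem. Sections 4 and 5 deduce the two main theorems, under their original numbers, each followed by the corresponding optimality conditions.

## 3 Existence and continuity for the state system

Write $H=L^2(\Omega)$, with norm $\|\cdot\|$, and

$$\mathcal A=\{a\in C(\overline\Omega);\ a>0\text{ on }\overline\Omega\setminus\{x_0\}\}.$$

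For $a\in\mathcal A$ let

$$V_a=H^1_a(\Omega)=\{z\in H;\ \sqrt a\,\nabla z\in H^N,\ z|_\Gamma=0\},\qquad \|z\|_{V_a}^2=\|z\|^2+\|\sqrt a\,\nabla z\|^2,$$

where the weak gradient is taken in $\Omega\setminus\{x_0\}$. This is a separable Hilbert space with $H_0^1(\Omega)\subset V_a\subset H$. Define $A_a:V_a\to V_a'$ by $\langle A_az,\psi\rangle=\int_\Omega a\nabla z\cdot\nabla\psi\,dx$.

We use the logarithmic cut-offs

$$\chi_j(x)=\min\left\{1,\left(2+j^{-1}\log|x-x_0|\right)^+\right\},\qquad j\ge1.$$

They are Lipschitz, vanish for $|x-x_0|\le e^{-2j}$ and equal $1$ for $|x-x_0|\ge e^{-j}$. Since $N\ge2$,

$$\|\nabla\chi_j\|^2\le \frac C{j^2}\int_{e^{-2j}}^{e^{-j}}\frac{dr}r=\frac Cj,\qquad\text{so}\qquad\chi_j\to1\ \text{ in }H^1(\Omega). \tag{3}$$

If $a(x_0)>0$, then $V_a$ is the usual space $H_0^1(\Omega)$. To see this, let $j\to\infty$ in $\int z\nabla(\chi_j\varphi)=-\int\chi_j\varphi\nabla z$, for $\varphi\in C_c^\infty(\Omega)$.

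The following facts hold for every densely defined, closed, nonnegative symmetric form (see [13, Chapters 1 and 3] and [14, Theorem 3.6]).

**(L1)** The space $W_a=L^2(0,T;V_a)\cap W^{1,2}(0,T;V_a')$ embeds in $C([0,T];H)$, and $\frac d{dt}(y,z)_H=\langle y',z\rangle+\langle z',y\rangle$ for $y,z\in W_a$. For $y_0\in H$ and $f\in L^2(0,T;V_a')$, exactly one $y\in W_a$ satisfies $y'+A_ay=f$, $y(0)=y_0$. Moreover,

$$\|y\|_{C([0,T];H)}+\|y\|_{L^2(0,T;V_a)}\le C_T\left(\|y_0\|+\|f\|_{L^2(0,T;V_a')}\right), \tag{4}$$

where $C_T$ depends only on $T$.

**(L2)** If $y_0\in V_a$ and $f\in L^2(Q)$, then $y\in W^{1,2}(0,T;H)\cap L^\infty(0,T;V_a)$ and

$$\|y'\|^2_{L^2(Q)}\le\|\sqrt a\,\nabla y_0\|^2+\|f\|_{L^2(Q)}^2. \tag{5}$$

As in [1], the state $y^a$ is the solution given by (L1).

We also need the maximum principle. For data as in (L2) and constants $M_0,M_1\ge0$,

$$y_0\le M_0,\quad f\le M_1\quad\Longrightarrow\quad y^a(t)\le M_0+M_1t. \tag{6}$$

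Indeed, testing with $\zeta=(y^a-M_0-M_1t)^+$ gives $\frac12\frac d{dt}\|\zeta\|^2\le\int_\Omega(f-M_1)\zeta\,dx\le0$, and $\zeta(0)=0$.

**Theorem 3.1.** *Let $y_0\in H$ and $f\in L^2(Q)$. If $a_n,a\in\mathcal A$ and $a_n\to a$ uniformly, then*

$$y^{a_n}\to y^a\ \text{ in }C([0,T];H),\qquad\sqrt{a_n}\,\nabla y^{a_n}\to\sqrt a\,\nabla y^a\ \text{ in }L^2(Q)^N.$$

**Proof.** By (4), the linear maps $(y_0,f)\mapsto(y^a,\sqrt a\,\nabla y^a)$ are bounded on $H\times L^2(Q)$, uniformly in $a$. We may therefore assume that $y_0\in C_c^\infty(\Omega)$ and $f\in C_c^\infty(Q)$. Put

$$w=y^{a_n}-y^a,\qquad\xi_n=\sqrt{a_n}\,\nabla y^{a_n},\qquad\xi=\sqrt a\,\nabla y^a.$$

Then $\xi_n$ is bounded in $L^2(Q)^N$ by (4). Applying (6) with both signs shows that $w$ is bounded in $L^\infty(Q)$, uniformly in $n$. Away from $x_0$ we have the algebraic identity

$$(a_n\nabla y^{a_n}-a\nabla y^a)\cdot\nabla w=|\xi_n-\xi|^2-\kappa_n\,\xi_n\cdot\xi,\qquad\kappa_n=\frac{(\sqrt{a_n}-\sqrt a)^2}{\sqrt{a_na}}.$$

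The function $\chi_jw$ vanishes near $x_0$, so it is an admissible test function in both equations. Subtracting them gives

$$\frac12\int_\Omega\chi_jw(t)^2+\int_0^t\!\!\int_\Omega\chi_j|\xi_n-\xi|^2=\int_0^t\!\!\int_\Omega\Big(\chi_j\kappa_n\,\xi_n\cdot\xi-w\,(\sqrt{a_n}\,\xi_n-\sqrt a\,\xi)\cdot\nabla\chi_j\Big).$$

Since also $\int_\Omega(1-\chi_j)w(t)^2\le C\|1-\chi_j\|$, the Cauchy–Schwarz inequality yields

$$\sup_{t\in[0,T]}\|w(t)\|^2+\int_Q\chi_j|\xi_n-\xi|^2\le C\left(\|\chi_j\kappa_n\|_{L^\infty(\Omega)}+\|1-\chi_j\|_{H^1(\Omega)}\right), \tag{7}$$

with $C$ independent of $n$ and $j$.

For fixed $j$, the coefficient $a$ has a positive minimum on the support of $\chi_j$, so $\chi_j\kappa_n\to0$ uniformly. Let $n\to\infty$ and then $j\to\infty$ in (7). By (3), we obtain $w\to0$ in $C([0,T];H)$. We also obtain $\xi_n\to\xi$ in $L^2((0,T)\times(\Omega\setminus B))^N$ for every ball $B$ centered at $x_0$. Being bounded, $\xi_n$ thus converges weakly to $\xi$ in $L^2(Q)^N$. The convergence is strong, because the energy identity gives

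$$\|\xi_n\|^2_{L^2(Q)}=\int_Qfy^{a_n}+\tfrac12\|y_0\|^2-\tfrac12\|y^{a_n}(T)\|^2\ \longrightarrow\ \|\xi\|^2_{L^2(Q)}.\qquad\square$$

In particular, $J$ is continuous on $\mathcal A$ for the uniform norm.

## 4 Existence of an optimal control and optimality conditions

The degenerate and nondegenerate problems can now be treated together.

**Theorem 4.1.** *Assume (2). Let $y_0\in H$, $f\in L^2(Q)$, $\varepsilon\ge0$ and $U_\varepsilon\ne\varnothing$. Then $(P_\varepsilon)$ has a solution $u$, with state $y\in W_u\subset C([0,T];H)$. If $y_0\in V_u$, then*

$$y\in W^{1,2}(0,T;H)\cap L^\infty(0,T;V_u),\qquad\nabla\cdot(u\nabla y)\in L^2(Q).$$

*If $y_0\ge0$ and $f\ge0$, then $y(t)\ge0$ for every $t\in[0,T]$.*

**Proof.** By the Arzelà–Ascoli theorem, $U_\varepsilon$ is a compact subset of $\mathcal A$, so the continuous function $J$ attains its minimum there. The regularity follows from (L1), (L2) and $\nabla\cdot(u\nabla y)=y'-f$. For smooth compactly supported data, nonnegativity is (6) applied to $-y$. It extends to all nonnegative data by (4). $\square$

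**Optimality conditions.** For $u\in U_\varepsilon$, let $p\in W_u$ solve the dual system

$$p'-A_up=\lambda_2I_Q,\qquad p(T)=-\lambda_1I_T,$$

which is covered by (L1) after reversing time. Define the switching function

$$\Phi=-\int_0^T\nabla y^u\cdot\nabla p\,dt.$$

Then $u\Phi\in L^1(\Omega)$. In particular, $\Phi\in L^1(\Omega)$ if $\varepsilon>0$.

**Proposition 4.1.** *Under the hypotheses of Theorem 4.1, every solution $u$ of $(P_\varepsilon)$ satisfies*

$$\int_\Omega\Phi\,(v-u)\,dx\le0\qquad\text{for all }v\in U_\varepsilon. \tag{8}$$

**Proof.** The ratio of any two elements of $U_\varepsilon$ is at most $\alpha$, so they all define the same space, with uniformly equivalent norms. For $0<s<1$, let $u_s=u+s(v-u)\in U_\varepsilon$ and $w=y^{u_s}-y^u$. Then $w(0)=0$ and

$$\langle w'+A_uw,\psi\rangle=-s\int_\Omega(v-u)\nabla y^{u_s}\cdot\nabla\psi\,dx,\qquad\psi\in V_u.$$

Since $|v-u|\le\alpha u$, estimate (4) gives $w=O(s)$ in $C([0,T];H)\cap L^2(0,T;V_u)$. Expanding the squares in $J$, and then taking $\psi=p$ and integrating by parts in time, we find

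$$\begin{aligned}0\le J(u_s)-J(u)&=\lambda_1I_T\int_\Omega w(T)+\lambda_2I_Q\int_Qw+O(s^2)\\&=s\int_Q(v-u)\nabla y^{u_s}\cdot\nabla p+O(s^2)=-s\int_\Omega\Phi\,(v-u)+O(s^2).\end{aligned}$$

Divide by $s$ and let $s\to0$. $\square$

## 5 The approximating problem

Let $\varepsilon\to0$ along a sequence of positive numbers. We assume that

$$u_\Gamma^\varepsilon\to u_\Gamma\quad\text{uniformly on }\Gamma. \tag{9}$$

This condition is used tacitly in [1]. It is necessary along any subsequence for which the conclusion holds, since weak* convergence in $W^{1,\infty}(\Omega)$ implies uniform convergence.

**Theorem 5.1.** *Assume (2) and (9), and let $y_0\in H$, $f\in L^2(Q)$. Let $u_\varepsilon^*$ solve $(P_\varepsilon)$, with state $y_\varepsilon^*$. Then there is a solution $u^*$ of $(P)$, with state $y^*$, such that along a subsequence*

$$u_\varepsilon^*\to u^*\quad\text{uniformly and weak* in }W^{1,\infty}(\Omega), \tag{10}$$

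$$y_\varepsilon^*\to y^*\quad\text{strongly in }C([0,T];H)\cap L^2(0,T;V_{u^*})\cap W^{1,2}(0,T;H^{-1}(\Omega)). \tag{11}$$

*If $y_0\in H_0^1(\Omega)$, the states also converge weakly in $W^{1,2}(0,T;H)$, hence weakly in $W^{1,2}(0,T;V_{u^*}')$.*

**Proof.** The Arzelà–Ascoli theorem and the gradient bound give (10), and $u^*\in U$ by (9). Given $u\in U$, put $\delta_\varepsilon=\max_\Gamma|u_\Gamma^\varepsilon-u_\Gamma-\varepsilon|$ and

$$v_\varepsilon=\max\big\{u+\varepsilon-\delta_\varepsilon,\ \min\{u_\varepsilon^*,\ u+\varepsilon+\delta_\varepsilon\}\big\}.$$

Then $|\nabla v_\varepsilon|\le\rho$ and $v_\varepsilon=u_\Gamma^\varepsilon$ on $\Gamma$. At each point, $v_\varepsilon$ lies between $u_\varepsilon^*$ and $u+\varepsilon$, both of which belong to $[\underline u_\varepsilon,\overline u_\varepsilon]$. Thus $v_\varepsilon\in U_\varepsilon$, and $|v_\varepsilon-u|\le\varepsilon+\delta_\varepsilon\to0$. By the continuity of $J$,

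$$J(u^*)=\lim J(u_\varepsilon^*)\le\lim J(v_\varepsilon)=J(u),$$

so $u^*$ is optimal.

Theorem 3.1 gives $y_\varepsilon^*\to y^*$ in $C([0,T];H)$ and $\xi_\varepsilon:=\sqrt{u_\varepsilon^*}\,\nabla y_\varepsilon^*\to\sqrt{u^*}\,\nabla y^*$ in $L^2(Q)^N$. The rest of (11) follows from

$$\sqrt{u^*}\,\nabla y_\varepsilon^*=\sqrt{u^*/u_\varepsilon^*}\;\xi_\varepsilon,\qquad(y_\varepsilon^*)'=f+\nabla\cdot(\sqrt{u_\varepsilon^*}\,\xi_\varepsilon),$$

because $u^*/u_\varepsilon^*\le\alpha$ and $u^*/u_\varepsilon^*\to1$ a.e. Finally, if $y_0\in H_0^1(\Omega)$, then (5) bounds $(y_\varepsilon^*)'$ in $L^2(Q)$, which gives the last assertion. $\square$

This completes the proof of the two main theorems.

**Representation of the optimal control.** The next result contains Propositions 5.2 and 5.3 of [1]. It uses no multipliers, requires neither smoothness nor connectedness of the set $D$, and applies also to $\varepsilon=0$.

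**Proposition 5.1.** *Under the hypotheses of Theorem 4.1, let $u$ solve $(P_\varepsilon)$ and let $D\subset\Omega$ be open. Put $Z=\{z\in W^{1,\infty}(\Omega);\ |\nabla z|\le\rho\text{ a.e. in }D\}$.*

*(a) If $\Phi>0$ a.e. in $D$ and $u<\overline u_\varepsilon$ in $D$, then $u=\max\{z\in Z;\ z\le u\text{ on }\partial D\}$ in $D$.*

*(b) If $\Phi<0$ a.e. in $D$ and $u>\underline u_\varepsilon$ in $D$, then $u=\min\{z\in Z;\ z\ge u\text{ on }\partial D\}$ in $D$.*

*In both cases $|\nabla u|=\rho$ a.e. in $D$.*

**Proof.** In case (a), let $z\in Z$ with $z\le u$ on $\partial D$. Define $v=\max\{u,\min\{z,\overline u_\varepsilon\}\}$ in $D$ and $v=u$ elsewhere. The two expressions agree on $\partial D$, so $v\in U_\varepsilon$. Since $v\ge u$ and $\Phi>0$ a.e. in $D$, inequality (8) forces $v=u$. As $u<\overline u_\varepsilon$, this means that $z\le u$ in $D$. The choice $z=u$ attains the bound.

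Now apply this comparison on a ball $B_r(x)\Subset D$ to the cone $z=\min_{\partial B_r(x)}u+\rho(r-|\cdot-x|)$. It gives

$$u(x)\ge\min_{\partial B_r(x)}u+\rho r.$$

At a point of differentiability, the minimum equals $u(x)-r|\nabla u(x)|+o(r)$. Hence $|\nabla u(x)|\ge\rho$, and equality follows from the constraint. Case (b) is obtained by changing signs. $\square$

For completeness we also prove the multiplier formula, Proposition 5.1 of [1], with the corrected bound on $\nu$.

**Proposition 5.2.** *Assume (2), and let $\varepsilon>0$, $u\in U_\varepsilon$. A function $\Phi\in L^1(\Omega)$ satisfies (8) if and only if*

$$\Phi=-\nabla\cdot(\nu\nabla u)+\mu\quad\text{in }\mathcal D'(\Omega)$$

*for some $\mu,\nu\in L^1(\Omega)$ such that, almost everywhere, $\nu\ge0$, $\nu=0$ where $|\nabla u|<\rho$, $\mu\le0$ where $u<\overline u_\varepsilon$, and $\mu\ge0$ where $u>\underline u_\varepsilon$.*

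**Proof.** Suppose that the representation holds. For $v\in U_\varepsilon$, the function $u-v$ is a weak* limit in $W^{1,\infty}(\Omega)$ of test functions. Therefore

$$\int_\Omega\Phi(u-v)=\int_\Omega\nu\nabla u\cdot\nabla(u-v)+\int_\Omega\mu(u-v), \tag{12}$$

and both integrands on the right are nonnegative.

Conversely, assume (8). Let $S=\{(x,x');\ [x,x']\subset\overline\Omega\}$, and let $X$ be the compact disjoint union of $S$ and two copies of $\overline\Omega$. For bounded Borel functions $\varphi,\psi$ vanishing on $\Gamma$, define on the three parts of $X$

$$G=\big(\rho|x-x'|-u(x)+u(x'),\ \ \overline u_\varepsilon-u,\ \ u-\underline u_\varepsilon\big)\ge0,\qquad L(\varphi,\psi)=\big(\varphi(x)-\psi(x'),\ \ \varphi,\ \ -\psi\big).$$

Put $\ell(\varphi,\psi)=\int_\Omega(\Phi^+\varphi-\Phi^-\psi)$.

*Step 1: $L(\varphi,\psi)\le G$ implies $\ell(\varphi,\psi)\le0$.* A shortest path that misses $\Gamma$ is a segment. Any other shortest path is straight before its first contact with $\Gamma$ and after its last. Using $L\le G$ on these segments, and the Lipschitz bound for $u$ between the two contacts, we get

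$$(u+\varphi)(x)-(u+\psi)(x')\le\rho\,d(x,x')\qquad\text{for all }x,x'\in\overline\Omega.$$

Hence McShane's function $v(x)=\inf_{x'}\{(u+\psi)(x')+\rho\,d(x,x')\}$, which is $\rho$-Lipschitz for $d$, satisfies $u+\varphi\le v\le u+\psi$. Truncating $v$ to $[\underline u_\varepsilon,\overline u_\varepsilon]$ preserves these inequalities and puts it in $U_\varepsilon$. So $\ell(\varphi,\psi)\le\int\Phi(v-u)\le0$.

*Step 2: duality.* Let $\varphi,\psi$ be also continuous, and let $\delta>\max_{\{G=0\}}L(\varphi,\psi)^+$. By compactness, $L(\varphi,\psi)-\delta\le kG$ for some $k>0$. Step 1 then applies to $k^{-1}(\varphi-\delta1_\Omega,\ \psi+\delta1_\Omega)$. It follows that

$$\ell(\varphi,\psi)\le\|\Phi\|_{L^1(\Omega)}\max_{\{G=0\}}L(\varphi,\psi)^+.$$

By the Hahn–Banach and Riesz theorems, $\ell$ is the integral of $L$ against a finite nonnegative measure $(\gamma,\mu_+,\mu_-)$ on $\{G=0\}$. If $\gamma_1,\gamma_2$ denote the marginals of $\gamma$, this says that

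$$\Phi^+dx=\gamma_1+\mu_+,\qquad\Phi^-dx=\gamma_2+\mu_-\qquad\text{in }\Omega. \tag{13}$$

All four measures are therefore absolutely continuous in $\Omega$, and the density $\mu$ of $\mu_+-\mu_-$ has the required signs.

Call $(x,x')\in S$ *active* if $G(x,x')=0$, $x\ne x'$ and at least one endpoint lies in $\Omega$. Restrict $\gamma$ to active pairs, which leaves $\gamma_1-\gamma_2$ unchanged in $\Omega$. On an active segment, $u$ is affine with slope $\rho$ in the direction $e=(x-x')/|x-x'|$.

*Step 3: the measure $\sigma(E)=\int\mathcal H^1(E\cap[x,x'])\,d\gamma$ is absolutely continuous in $\Omega$.* It suffices to consider a compact null set $E$ in a ball $B_R$ with $B_{2R}\subset\Omega$. Fix $t>0$ and $0<\eta<\min\{t,R\}$. Consider the active pairs with $|x-x'|\ge t+\eta$ and $z:=x-te\in E$. For two such pairs, as in [9],

$$\begin{aligned}4\rho\eta&=u(z_1+\eta e_1)-u(z_2-\eta e_2)+u(z_2+\eta e_2)-u(z_1-\eta e_1)\\&\le2\rho\big(|z_1-z_2|^2+\eta^2|e_1+e_2|^2\big)^{1/2},\end{aligned}$$

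by the Lipschitz bound in $B_{2R}$ and the parallelogram law. Thus $\eta|e_1-e_2|\le|z_1-z_2|$. The endpoints $x=z+te$ therefore form a Lipschitz image of a subset of $E$, which is a null set.

Let $\eta\to0$ and use (13). For each $t>0$, we find that $\gamma$-almost no pair has $x\in\Omega$, $|x-x'|>t$ and $x-te\in E$. By Fubini's theorem, the pairs with $x\in\Omega$ contribute nothing to $\sigma(E)$. The same argument from the other endpoint treats $x'\in\Omega$. Hence $\sigma(E)=0$.

Finally, write $\sigma=\rho\nu\,dx$ in $\Omega$. At any point of $\Omega$ inside an active segment where $u$ is differentiable, $\nabla u=\rho e$. By Step 3 and Rademacher's theorem, $|\nabla u|=\rho$ a.e. on $\{\nu>0\}$. For $\varphi\in C_c^\infty(\Omega)$, integration along the segments gives

$$\int_\Omega(\Phi-\mu)\varphi\,dx=\int\big(\varphi(x)-\varphi(x')\big)\,d\gamma=\int_\Omega\nu\nabla u\cdot\nabla\varphi\,dx.\qquad\square$$

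## 6 Counterexamples in particular cases

We justify the corrections listed in Section 2. Throughout this section the full hypotheses (37) of [1] are in force.

**Example 6.1** (the flux may fail to be in $H^1$ for every control). Costabel [15, (1.10) and Section 3], following Filonov, constructed a bounded star-shaped planar $C^1$ domain on which $H^2\cap H_0^1=H_0^2$. On this domain take $y_0=0$, $f=1$ and any $u\in U$.

Suppose that $u\nabla y(t)\in H^1(\Omega)^2$ for a.e. $t$. Then $y(t)$ is $H^2$ away from $x_0$, so $u\nabla y(t)$ has zero trace on $\Gamma$. Integrating (1) gives $\int_\Omega y(t)=t|\Omega|$. But $y(t)\le t$ by (6), so $y(t)\equiv t$, which contradicts the boundary condition.

**Example 6.2** (a smooth boundary does not restore this regularity). On the unit disc, with polar coordinates $(r,\theta)$ about $x_0=0$, let

$$u_m=\tfrac12r^2,\quad u_M=4r^2,\quad\rho=10,\quad b(r)=2+\sin\tfrac1r,\quad h(r)=\int_r^1\frac{ds}{b(s)}.$$

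With $u_\Gamma=b(1)$, we have $u=r^2b\in U$ and $y_0=h\cos\theta\in V_u$. The flux is

$$F=u\nabla y_0=-r^2\cos\theta\,e_r-rbh\sin\theta\,e_\theta,$$

and $f:=-\nabla\cdot F=(3r+bh)\cos\theta$ is bounded. Testing with $\chi_j\psi$, $\psi\in V_u$, and using $|F||\nabla\chi_j|\le C/j$, we obtain $A_uy_0=f$. Thus $y^u(t)\equiv y_0$.

This state has zero mean, so $u$ is optimal when $M_T=M_Q=0$. However,

$$\partial_rF\cdot e_\theta=r^{-1}\cos(1/r)\,h(r)\sin\theta+O(1)$$

is not square integrable, since $h(0)>0$.

**Example 6.3** (the time derivatives need not lie in $L^2(0,T;V_u')$). Let $N=3$, $x_0=0$ and $y_0=|x|^{-1}\in H$. Take any $u\in U$, and let $y$ be the state of any control in $U_\varepsilon$, $\varepsilon>0$. The hypotheses of [1] give $u\le C|x|^2$. For $g=(|x|+\delta)^{-1}$, Hardy's inequality $\|\varphi/|x|\|\le2\|\nabla\varphi\|$ then yields

$$\|g\varphi\|_{V_u}\le C\|\nabla\varphi\|,\qquad\varphi\in H_0^1(\Omega),$$

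uniformly in $\delta>0$. Choose $t$ with $y(t)\in H_0^1(\Omega)$. If $y'\in L^2(0,T;V_u')$, then

$$\int_\Omega gy_0^2=\int_\Omega gy(t)^2-2\int_0^t\langle y',gy\rangle\,ds$$

stays bounded as $\delta\to0$. This is impossible, because $|x|^{-3}\notin L^1(\Omega)$.

**Example 6.4** (the bound $\nu\ge1$ fails). Keep $\Omega,u_m,u_M,\rho$ from Example 6.2, and take $y_0=0$, $f=0$, $0<\varepsilon<1$ and $u_\Gamma^\varepsilon=\frac12+\varepsilon$. Every control is optimal, and $\Phi=0$. Apply (12) with $v=u_m+\varepsilon$ and $u=\max\{v,2\varepsilon-\rho r\}$. Since $|\nabla v|\le1<\rho$, it forces $\nu=0$ a.e. on $\{|\nabla u|=\rho\}$, which has positive measure.
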